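\documentclass[final,3p,sort&compress]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\slc}{slc}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}
\title{Tower-Type Rank Bounds for Stable Recovery in Mixed-Norm Spaces}
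\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rank function of the uniform approximation property in the mixed-norm spaces \(L_{p_1}(L_{p_2}(\cdots L_{p_r}))\), where \(1\leq p_i\leq\infty\) and consecutive exponents differ.
Let \(h\geq1\) be the number of changes of value in the sequence \((p_1,\ldots,p_r,2)\).
We prove that the rank needed to fix an arbitrary \(n\)-dimensional subspace by an operator of norm at most \(\Lambda>1\) lies between two towers of exponentials of height \(h\), with powers of \(n\) at the top.
In particular, the rank is doubly exponential in \(L_p(L_q)\) whenever \(p\neq q\neq2\), and in the corresponding Besov and modulation spaces.
The height is therefore an isomorphic invariant, and it is monotone under complemented embeddings.
The lower bound persists for nonlinear Lipschitz encoders and decoders.
For compact sets with algebraically decaying Kolmogorov widths, the worst-case error of stable recovery from \(m\) coordinates lies between two negative powers of the \(h\)-fold iterated logarithm of \(m\).
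\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

An encoder--decoder model for an operator between function spaces first replaces each input by finitely many numbers.
For linear maps \(C:X\to\R^m\) and \(D:\R^m\to X\), the recovery \(DC\) should be accurate on a given compact set and have norm at most a fixed constant \(\Lambda\).
Liu and Shen \cite[Proposition~4.5 and Theorem~4.6]{LiuShen} show that the number of coordinates needed to match the \(n\)-th Kolmogorov width is governed by the rank function \(k_X(\Lambda,n)\) of the uniform approximation property (UAP).
Their examples include the Bochner spaces \(L_p(\mu;Y)\), through an ultrapower theorem of Heinrich \cite[Theorem~9.4]{Heinrich}, with no bound for the rank.
Such spaces contain the solutions of evolution equations and describe Besov and modulation norms.

A direct discretization of a mixed-norm space costs one exponential for each variable.
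There are three reasons to hope for a much smaller rank.
\begin{enumerate}
    \item \textbf{General coordinates.}
    The discretization uses positive averages over fibers of the same shape.
    A general operator may use cancellation and may mix all the variables.
    \item \textbf{A larger stability constant.}
    The discretization has norm close to one, although any fixed bound is acceptable.
    \item \textbf{Nonlinear coding.}
    The encoder and the decoder may both be Lipschitz maps, so that the recovery need not have finite-dimensional range.
\end{enumerate}

We prove that these freedoms, even when combined, do not remove a single exponential.
Let \(X=L_{p_1}(\cdots L_{p_r})\), where consecutive exponents differ, and put \(h=r\) if \(p_r\neq2\) and \(h=r-1\) if \(p_r=2\).
Write \(\exp^{(h)}\) for the \(h\)-fold iterate of the exponential function.
If \(h\geq1\), Theorem~\ref{thm:main} gives \(c>0\) such that, for every \(\Lambda>1\) and all large \(n\),
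\[ \exp^{(h)}(n^c)\leq k_X(\Lambda,n)\leq\exp^{(h)}(n^3). \]
For instance, \(L_2(0,1;L_4)\) requires doubly exponential rank, while singly exponential rank suffices in \(L_4(0,1;L_2)\).

The UAP was introduced by Pe\l czy\'nski and Rosenthal \cite{PelczynskiRosenthal}, who record Kwapie\'n's bound \(\exp(O(n\log n))\) for \(L_p\).
Figiel, Johnson, and Schechtman \cite{FJS} obtain lower bounds of exponential type at the endpoints \(p=1,\infty\); see also \cite{JohnsonSchechtman}.
Mascioni \cite{Mascioni} studies the rank function under duality, and Johnson and Pisier \cite{JohnsonPisier} prove that it grows linearly exactly in weak Hilbert spaces.
At the other extreme, Szankowski \cite{Szankowski} constructs a uniformly convex lattice without the approximation property, and Fang, Huang, and Xu \cite{FangHuangXu} show that the Schatten classes fail the UAP for every \(p\neq2\).
We know of no earlier lower bound beyond a single exponential for a classical space that has the UAP.
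Our contribution concerns \(h\geq2\).
The case \(h=1\) is the first step of the construction, and we claim no priority for it.

The main estimate is analogous to the tower-type lower bound of Gowers \cite{Gowers} for the regularity lemma, although the proofs are unrelated.
It also has a consequence for isomorphic classification.
Qiu \cite{Qiu} proves that the UMD constants of iterated \(L_p(L_q)\) spaces grow exponentially with the number of iterations.
The rank function distinguishes any two of these iterates up to isomorphism; see Corollary~\ref{cor:complemented}.

The lower bound follows the trace method of Enflo \cite{Enflo}.
We find \(n\) vectors on which the normalized trace of every bounded operator can be read approximately, in a space whose dimension is a tower in \(n\).
As in Szankowski's lattice, the small nuclear norms come from the difference between two exponents.
The first ingredient compresses \(N\) bits to a bounded number of bits by a family of \(N^{O(1)}\) linear maps.
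It uses a tensor filtration modeled on the method of multiplicities \cite{DKSS}.
The second ingredient treats the index and the output of one compression as the input of the next, one variable further inside.
Since each output has bounded length, this change of variables costs only a constant.

The paper is organized as follows.
Section~\ref{sec:upper} defines the rank function and proves the upper bound.
Section~\ref{sec:nuclear} gives the nuclear estimates, and Section~\ref{sec:compression} constructs the compression.
Section~\ref{sec:lower} proves the tower lower bound.
Section~\ref{sec:rates} treats nonlinear coding and recovery rates on compact sets.

\section{Rank functions of mixed-norm spaces}\label{sec:upper}

All Banach spaces are real, \(p'\) is the exponent conjugate to \(p\), and \(1/\infty=0\).
We put \(\exp^{(0)}(x)=x\) and write \(\log^{(j)}\) for the inverse of \(\exp^{(j)}\).
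By induction on \(j\), we have
\begin{equation}\label{eq:square}
    \exp^{(j)}(2y)\geq\bigl(\exp^{(j)}(y)\bigr)^2\qquad(j\geq1,\ y\geq1).
\end{equation}

\begin{definition}\label{def:mixed}
    Let \(1\leq p_1,\ldots,p_r\leq\infty\), with \(p_i\neq p_{i+1}\) for \(i<r\).
    Let \(\mu_1,\ldots,\mu_r\) be \(\sigma\)-finite measures such that each \(L_1(\mu_i)\) is infinite-dimensional.
    We call the iterated Bochner space
    \[ X=L_{p_1}\bigl(\mu_1;L_{p_2}(\mu_2;\cdots L_{p_r}(\mu_r))\bigr) \]
    a mixed-norm space.
    Its height is \(h(X)=r\) if \(p_r\neq2\), and \(h(X)=r-1\) if \(p_r=2\).
\end{definition}

Counting measures are allowed.
The spaces of height zero are Hilbert spaces.

\begin{definition}\label{def:rank}
    For \(\Lambda\geq1\), let \(k_X(\Lambda,n)\) be the least \(m\) such that every subspace \(E\subseteq X\) with \(\dim E\leq n\) admits a linear map \(P:X\to X\) with
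    \[ P|_E=I_E,\qquad\norm P\leq\Lambda,\qquad\rank P\leq m. \]
    The space \(X\) has the UAP if, for some \(\Lambda\), this number is finite for every \(n\).
\end{definition}

The upper bound is a quantitative form of the partition arguments in \cite{PelczynskiRosenthal,Heinrich}.
Fix \(n\geq2\).
We say that \(Y\) has an \((M,\gamma)\)-coding if there is a normed space \(F\), with \(\dim F\leq M\), such that all \(y_1,\ldots,y_n\in B_Y\) admit linear contractions \(C:Y\to F\) and \(D:F\to Y\) with \(\max_i\norm{DCy_i-y_i}\leq\gamma\).
The space \(F\) does not depend on the vectors.

\begin{lemma}\label{lem:coding}
    Let \(0<\gamma\leq1\), let \(1\leq p\leq\infty\), and let \(\mu\) be \(\sigma\)-finite.
    If \(Y\) has an \((M,\gamma)\)-coding, then \(L_p(\mu;Y)\) has an \((M(3/\gamma)^{nM},4n\gamma)\)-coding.
\end{lemma}

\begin{proof}
    Countably valued functions are dense in the unit ball of \(L_p(\mu;Y)\).
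    It is therefore enough to obtain the error \(3n\gamma\) for countably valued \(f_1,\ldots,f_n\) in this ball.
    Put \(g(t)=\max_i\norm{f_i(t)}\) if \(p<\infty\), and \(g=1\) if \(p=\infty\).
    Then \(\norm g_p\leq n\).
    Where \(g(t)>0\), choose contractions \(C_t,D_t\) for the vectors \(f_i(t)/g(t)\), constant on the sets of a countable partition.
    Put \(w_i(t)=C_tf_i(t)/g(t)\in B_F\).

    The ball \(B_F\) is covered by at most \((3/\gamma)^M\) balls of radius \(\gamma\).
    Up to a null set, we can thus divide \(\{g>0\}\) into at most \(m=\lfloor(3/\gamma)^{nM}\rfloor\) sets \(\Sigma\) of positive measure, on each of which every \(w_i\) has oscillation at most \(2\gamma\).
    Choose \(\psi_\Sigma\geq0\), supported on \(\Sigma\), with \(\norm{\psi_\Sigma}_{p'}=1\) and \(\int\psi_\Sigma g\,d\mu=\norm{g\one_\Sigma}_p\).
    Define maps to and from \(\ell_p^m(F)\) by
    \[ C\varphi=\Bigl(\int\psi_\Sigma(t)\,C_t\varphi(t)\,d\mu(t)\Bigr)_\Sigma,\qquad (Dz)(t)=\frac{g(t)}{\norm{g\one_\Sigma}_p}\,D_tz_\Sigma\quad(t\in\Sigma). \]
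    Unused coordinates are zero, and \(Dz=0\) on \(\{g=0\}\).
    Both maps are contractions, the first by H\"older's inequality.
    For \(t\in\Sigma\), we have \((DCf_i)(t)=g(t)D_t\overline w\), where \(\overline w\) is an average of \(w_i\) over \(\Sigma\).
    Since \(\norm{\overline w-w_i(t)}\leq2\gamma\), we obtain \(\norm{(DCf_i)(t)-f_i(t)}\leq3\gamma g(t)\).
\end{proof}

\begin{theorem}\label{thm:upper}
    Let \(X\) be a mixed-norm space of height \(h\geq1\).
    There is \(c_0\), depending only on \(r\), such that for every \(\Lambda>1\) and all large \(n\),
    \[
        k_X(\Lambda,n)\leq\begin{cases}
            \exp^{(h)}(c_0n\log n),&p_r\neq2,\\
            \exp^{(h)}(c_0n^2\log n),&p_r=2.
        \end{cases}
    \]
\end{theorem}

\begin{proof}
    Put \(\gamma=n^{-2}(4n)^{-r}\).
    The space \(\R\) has a \((1,\gamma)\)-coding, and a Hilbert space has an \((n,\gamma)\)-coding.
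    We start from \(\R\) if \(p_r\neq2\), and from \(L_2(\mu_r)\) otherwise, and apply Lemma~\ref{lem:coding} exactly \(h\) times.
    Each application replaces \(M\) by at most \(\exp(c_1Mn\log n)\), where \(c_1\geq1\) depends only on \(r\).
    The first gives \(\exp(y)\), with \(y=c_1n\log n\) or \(y=c_1n^2\log n\), respectively.
    By \eqref{eq:square}, each further application raises the height by one and at most doubles the top.
    Thus \(X\) has an \((\exp^{(h)}(2^hy),n^{-2})\)-coding.

    Let \((e_i,e_i^*)\) be an Auerbach basis of \(E\), with the functionals extended to \(X\) with norm one.
    Choose \(C,D\) for the vectors \(e_i\), and put \(Px=DCx+\sum_ie_i^*(x)(e_i-DCe_i)\).
    Then \(P|_E=I_E\), \(\norm P\leq1+1/n\), and \(\rank P\leq\exp^{(h)}(2^hy)+n\).
\end{proof}

The rest of the paper shows that every exponential in this bound is necessary.

\section{Nuclear estimates for families of translations}\label{sec:nuclear}

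We test an operator against kernels of small nuclear norm.
Let \(\Omega=\Omega_1\times\cdots\times\Omega_j\), where each factor is a finite set with its uniform probability measure, and let \(Z=L_{q_1}(\Omega_1;\cdots L_{q_j}(\Omega_j))\).
Under the pairing \(\langle\eta,\xi\rangle=\E\,\eta\xi\), the dual \(Z^*\) is the space with the conjugate exponents.

\begin{definition}\label{def:nuclear}
    For a kernel \(u:\Omega\times\Omega\to\R\), put
    \[ \nu(u)=\inf\Bigl\{\sum_i\norm{\eta_i}_{Z^*}\norm{\xi_i}_Z:u(\omega,\omega')=\sum_i\eta_i(\omega)\xi_i(\omega')\Bigr\}. \]
    For an operator \((T\xi)(\omega)=\sum_{\omega'}T(\omega,\omega')\xi(\omega')\), put
    \[ \tau_T(u)=\frac1{\abs\Omega}\sum_{\omega,\omega'}T(\omega,\omega')u(\omega,\omega'). \]
    For any map \(\lambda\) on \(\Omega\), put \(u_\lambda(\omega,\omega')=\one\{\lambda(\omega)=\lambda(\omega')\}\).
\end{definition}

Since \(\tau_T(\eta\otimes\xi)=\langle\eta,T\xi\rangle\), we have
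\begin{equation}\label{eq:duality}
    \abs{\tau_T(u)}\leq\norm T\,\nu(u),\qquad\tau_T(u_\id)=\frac{\tr T}{\dim Z}.
\end{equation}

\begin{lemma}\label{lem:signs}
    The pointwise product satisfies \(\nu(uu_\lambda)\leq\nu(u)\) for all \(u\) and \(\lambda\).
\end{lemma}

\begin{proof}
    Attach independent random signs \(\epsilon_a\) to the values of \(\lambda\).
    Then \(u_\lambda(\omega,\omega')=\E\,\epsilon_{\lambda(\omega)}\epsilon_{\lambda(\omega')}\), and multiplication by signs preserves the norms of \(Z\) and \(Z^*\).
\end{proof}

Until the end of Section~\ref{sec:compression}, we fix \(1\leq p,q\leq\infty\) with
\[ \delta=\abs{1/p-1/q}>0. \]
All vector spaces over \(\F\) are finite.

\begin{definition}\label{def:family}
    Let \(G\) be a vector space over \(\F\), and let \(a=(a_s)_{s\in S}\) be a finite family of real functions on \(G\).
    We write \(\norm a_{p,q}\) for the norm \(\nu\), on \(L_p(G;L_q(S))\), of the kernel
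    \[ \bigl((t,s),(t',s')\bigr)\longmapsto\one\{s=s'\}\,a_s(t-t'). \]
\end{definition}

\begin{lemma}\label{lem:rules}
    Let \(a=(a_s)_{s\in S}\) be a family on \(G\).
    \begin{enumerate}
        \item For any subspaces \(K_s\subseteq G\), we have \(\norm{(a_s\one_{K_s})_s}_{p,q}\leq\norm a_{p,q}\).
        \item For any linear map \(\pi:G_0\to G\), we have \(\norm{(a_s\circ\pi)_s}_{p,q}\leq\norm a_{p,q}\).
        \item If \(S=S_1\times S_2\), then \(\norm a_{p,q}\leq\max_{s_2}\norm{(a_{(s_1,s_2)})_{s_1\in S_1}}_{p,q}\).
    \end{enumerate}
\end{lemma}

\begin{proof}
    The first assertion is Lemma~\ref{lem:signs} with \(\lambda(t,s)=(t+K_s,s)\).

    For the second, let \(\sum_i\eta_i\otimes\xi_i\) represent the kernel of \(a\).
    For \(b\in G\), put \(\xi_i^b(t,s)=\xi_i(\pi t+b,s)\), and define \(\eta_i^b\) in the same way.
    For each \(b\), the sum \(\sum_i\eta_i^b\otimes\xi_i^b\) represents the kernel of \((a_s\circ\pi)_s\).
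    The \(L_p(G)\)-norm of \(b\mapsto\norm{\xi_i^b}\) is \(\norm{\xi_i}\), and the \(L_{p'}(G)\)-norm of \(b\mapsto\norm{\eta_i^b}\) is \(\norm{\eta_i}\).
    We average over \(b\) and apply H\"older's inequality.

    For the third, the kernel is a sum of \(\abs{S_2}\) kernels, one on each slice \(G\times S_1\times\{s_2\}\).
    Extension by zero from a slice multiplies the norm of \(\xi\) by \(\abs{S_2}^{-1/q}\) and the norm of \(\eta\) by \(\abs{S_2}^{-1/q'}\).
    The triangle inequality gives the result.
\end{proof}

The next lemma is the only place where the inequality \(p\neq q\) produces a gain.
It is a dual form of the classical fact that translations do not satisfy a uniform \(\ell_q\)-valued inequality on \(L_p\).

\begin{lemma}\label{lem:gain}
    Let \(V,W\) be vector spaces over \(\F\), and let \((v_s)_{s\in S}\) be distinct nonzero vectors of \(V\).
    Let \(a_s\) be the indicator of \((v_s\otimes W)\setminus\{0\}\) in \(V\otimes W\).
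    Then \(\norm a_{p,q}\leq2\abs S^{-\delta}\).
\end{lemma}

\begin{proof}
    We first consider the family \((\one_{\{v_s\}})_s\) on \(V\).
    For \(b\in V\), put \(\eta_b(t,s)=\one\{t=b\}\) and \(\xi_b(t,s)=\one\{t=b+v_s\}\).
    The kernel of this family is \(\one\{s=s'\}\sum_b\eta_b\otimes\xi_b\).
    Since the \(v_s\) are distinct, we have
    \[ \norm{\eta_b}_{L_{p'}(L_{q'})}=\abs V^{-1/p'},\qquad\norm{\xi_b}_{L_p(L_q)}=(\abs S/\abs V)^{1/p}\abs S^{-1/q}. \]
    By Lemma~\ref{lem:signs}, the family has norm at most \(\abs S^{1/p-1/q}\).
    The kernel is symmetric, so we may interchange \(\eta_b\) and \(\xi_b\).
    This gives the bound \(\abs S^{1/p'-1/q'}=\abs S^{1/q-1/p}\).
    Hence \(\norm{(\one_{\{v_s\}})_s}_{p,q}\leq\abs S^{-\delta}\).

    Let \(\varphi\) be a uniformly distributed linear functional on \(W\).
    It takes the value one with probability \(1/2\) at each nonzero vector.
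    Therefore,
    \[ a_s(x)=2\,\E_\varphi\,\one_{\{v_s\}}\bigl((I_V\otimes\varphi)x\bigr)\,\one_{v_s\otimes W}(x). \]
    By Lemma~\ref{lem:rules}(1) and (2), we obtain the estimate.
\end{proof}

\section{Compression between two exponents}\label{sec:compression}

We now construct a coarse partition of \(G\times S\) whose kernel is close to the diagonal kernel.

\begin{definition}\label{def:defect}
    Let \(H=(H_s)_{s\in S}\) be a finite family of linear maps \(G\to G'\) over \(\F\).
    Its defect is
    \[ \Delta(H)=\norm{(\one_{\ker H_s\setminus\{0\}})_{s\in S}}_{p,q}. \]
\end{definition}

Thus \(\Delta(H)=\nu(u_\lambda-u_\id)\) for \(\lambda(t,s)=(H_st,s)\).
The following proposition reduces the dimension of \(G\) by a power, with polynomially many maps and a polynomially small defect.

\begin{proposition}\label{prop:one-round}
    There are \(A_0\geq1\), \(0<\beta<1\), and \(N_*\), depending only on \(\delta\), with the following property.
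    For every \(N\geq N_*\), there are linear maps \(H_s:\F^N\to\F^{\lfloor N^{1-\beta}\rfloor}\), \(s\in S\), such that \(\abs S\leq N^{A_0}\) and \(\Delta(H)\leq N^{-\beta}\).
\end{proposition}

\begin{proof}
    For an integer \(R\geq2\), put \(\theta=(2^R-1)^{-\delta}\) and \(\alpha=1/(4R)\).
    Since \(\theta\) decays exponentially in \(R\), we can fix \(R\) so that \(1+2\theta\leq2^{\alpha/2}\).
    Let \(d\geq1\), and put
    \[ V=\F^R,\qquad G=V^{\otimes d},\qquad S=(V\setminus\{0\})^d. \]
    For each nonzero \(v\in V\), fix a decomposition \(V=\langle v\rangle\oplus V_v\), and let \(\Pi_v\) be the projection onto \(V_v\) along \(\langle v\rangle\).
    Each \(s=(s_1,\ldots,s_d)\in S\) gives a decomposition
    \[ G=\bigoplus_{I\subseteq\{1,\ldots,d\}}G_{s,I},\qquad G_{s,I}=\bigotimes_{i\in I}\langle s_i\rangle\otimes\bigotimes_{i\notin I}V_{s_i}, \]
    where the factors keep their original positions.
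    Write \(x_{s,I}\) for the components of \(x\), and put \(K_s=\bigoplus_{\abs I>\alpha d}G_{s,I}\).
    Since \(\dim G_{s,I}=(R-1)^{d-\abs I}\) and \(2^\alpha\leq1+\alpha\), we have
    \begin{equation}\label{eq:codimension}
        \dim G/K_s=\sum_{j\leq\alpha d}\binom dj(R-1)^{d-j}\leq2^{\alpha d}\bigl(R-\tfrac12\bigr)^d\leq\bigl(R-\tfrac14\bigr)^d.
    \end{equation}

    Fix a linear order \(\prec\) on the subsets of \(\{1,\ldots,d\}\) in which sets of smaller cardinality come first.
    For each subset \(J\), put
    \begin{align*}
        K_{s,J}&=\{x:x_{s,I}=0\text{ for all }I\prec J\},\\
        b_{s,J}(x)&=\one\{x_{s,J}\neq0,\ x_{s,I}=0\text{ for all }I\subsetneq J\}.
    \end{align*}
    By classifying the nonzero vectors according to their first nonzero component, we obtain
    \begin{equation}\label{eq:first-component}
        \one_{K_s\setminus\{0\}}=\sum_{\abs J>\alpha d}b_{s,J}\,\one_{K_{s,J}}.
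    \end{equation}

    Fix a nonempty \(J\) and the coordinates \((s_i)_{i\notin J}\).
    Let \(\pi\) act as the identity on the factors in \(J\) and as \(\Pi_{s_i}\) on the other factors.
    Then \(\pi\) maps \(G\) to \(V^{\otimes J}\otimes W\), where \(W=\bigotimes_{i\notin J}V_{s_i}\).
    Neither \(\pi\) nor \(W\) depends on \((s_i)_{i\in J}\).
    Since \(\pi x=\sum_{I\subseteq J}x_{s,I}\), we have
    \[ b_{s,J}(x)=1\quad\Longleftrightarrow\quad\pi x\in\Bigl(\bigl(\textstyle\bigotimes_{i\in J}s_i\bigr)\otimes W\Bigr)\setminus\{0\}. \]
    Over \(\F\), a nonzero elementary tensor determines its factors.
    Hence the \((2^R-1)^{\abs J}\) vectors \(\bigotimes_{i\in J}s_i\) are distinct and nonzero.
    By Lemma~\ref{lem:gain} and Lemma~\ref{lem:rules}(2) and (3), we have \(\norm{(b_{s,J})_{s\in S}}_{p,q}\leq2\theta^{\abs J}\).
    Each \(K_{s,J}\) is a subspace, so Lemma~\ref{lem:rules}(1) and \eqref{eq:first-component} give
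    \begin{equation}\label{eq:defect}
        \norm{(\one_{K_s\setminus\{0\}})_s}_{p,q}\leq2\sum_{j>\alpha d}\binom dj\theta^j\leq2\cdot2^{-\alpha d}(1+2\theta)^d\leq2\cdot2^{-\alpha d/2}.
    \end{equation}

    Given \(N\), choose \(d\) with \(R^{d-1}<N\leq R^d\).
    There are \(A_0\geq1\) and \(0<\beta<1\) such that, for all large \(N\),
    \[ 2^{Rd}\leq N^{A_0},\qquad\bigl(R-\tfrac14\bigr)^d\leq N^{1-\beta},\qquad2\cdot2^{-\alpha d/2}\leq N^{-\beta}. \]
    Let \(H_s\) be the composition of a fixed linear embedding \(\F^N\to G\), the quotient map onto \(G/K_s\), and a linear embedding of this quotient in \(\F^{\lfloor N^{1-\beta}\rfloor}\).
    The last embedding exists by \eqref{eq:codimension}.
    The defect bound follows from \eqref{eq:defect} and Lemma~\ref{lem:rules}(2).
\end{proof}

By iteration, we make the length of the output independent of \(N\).
This independence is what allows us to pass from two exponents to many.

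\begin{theorem}\label{thm:compression}
    There is \(A\geq1\), depending only on \(\delta\), such that every \(\varepsilon>0\) admits an integer \(L\geq1\) with the following property.
    For every \(N\geq1\), there are linear maps \(H_s:\F^N\to\F^L\), \(s\in S\), with \(\abs S\leq N^A\) and \(\Delta(H)\leq\varepsilon\).
\end{theorem}

\begin{proof}
    For two composable families \((H_s)_s\) and \((H'_{s'})_{s'}\), we have
    \[ \one_{\ker(H'_{s'}H_s)\setminus\{0\}}=\one_{\ker H_s\setminus\{0\}}+\one_{\ker H'_{s'}\setminus\{0\}}\circ H_s. \]
    By Lemma~\ref{lem:rules}(2) and (3), the family of compositions, indexed by the pairs \((s,s')\), has defect at most \(\Delta(H)+\Delta(H')\).

    Choose \(L\geq N_*\) with \(L^\beta\geq2\) and \(L^{-\beta}/(1-2^{-\beta})\leq\varepsilon\).
    Put \(N_0=N\).
    As long as \(N_i>L\), apply Proposition~\ref{prop:one-round} and put \(N_{i+1}=\lfloor N_i^{1-\beta}\rfloor\leq N_i/2\).
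    Once \(N_i\leq L\), embed \(\F^{N_i}\) in \(\F^L\).
    The composed family satisfies
    \[ \Delta(H)\leq\sum_{N_i>L}N_i^{-\beta}\leq\frac{L^{-\beta}}{1-2^{-\beta}}\leq\varepsilon,\qquad\abs S\leq\prod_{i\geq0}N^{A_0(1-\beta)^i}=N^{A_0/\beta}. \]
    We take \(A=A_0/\beta\).
\end{proof}

\section{Trace approximation and the tower lower bound}\label{sec:lower}

Theorem~\ref{thm:compression} replaces \(2^N\) points by a number of labels polynomial in \(N\).
We now apply it once at every change of exponent.

\subsection{Iteration over the variables}

\begin{proposition}\label{prop:labels}
    Let \(h\geq0\), and let \(1\leq q_1,\ldots,q_{h+1}\leq\infty\), with \(q_j\neq q_{j+1}\).
    There is \(A\geq1\), depending only on the exponents, such that every \(\varepsilon>0\) admits constants \(B,x_0\) with the following property.
    For every \(x\geq x_0\), there are a finite set \(\Omega=\Omega_1\times\cdots\times\Omega_{h+1}\), a vector space \(\Gamma\) over \(\F\), and a map \(\lambda:\Omega\to\Gamma\) such that
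    \begin{enumerate}
        \item \(\abs\Omega\geq\exp^{(h)}(x)\) and \(\abs\Gamma\leq x^{A+1}\);
        \item \(\nu(u_\lambda-u_\id)\leq\varepsilon\) on \(Z=L_{q_1}(\Omega_1;\cdots L_{q_{h+1}}(\Omega_{h+1}))\);
        \item \(\abs\Gamma\leq B\abs{\Omega_{h+1}}\), and \(\lambda\) is injective in the last variable when the others are fixed.
    \end{enumerate}
\end{proposition}

\begin{proof}
    Let \(A\geq1\) be admissible in Theorem~\ref{thm:compression} for all the pairs \((q_j,q_{j+1})\).
    Put \(B_1=1\).
    For \(j=1,\ldots,h\), let \(L_j\) be the length given by that theorem for the pair \((q_j,q_{j+1})\) and the defect \(\varepsilon/(hB_j)\), and put \(B_{j+1}=2^{L_j+1}\).
    These constants do not depend on \(x\).

    Choose a vector space \(G_1\) with \(\exp^{(h)}(x)\leq\abs{G_1}\leq2\exp^{(h)}(x)\).
    Given \(G_j\), where \(j\leq h\), choose linear maps \(H^j_s:G_j\to\F^{L_j}\), \(s\in S_j\), with
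    \[ \abs{S_j}\leq(\dim G_j)^A,\qquad\Delta(H^j)\leq\frac\varepsilon{hB_j}. \]
    Then choose a vector space \(G_{j+1}\) with \(2^{L_j}\abs{S_j}\leq\abs{G_{j+1}}\leq B_{j+1}\abs{S_j}\), and an arbitrary injection \(\iota_j:S_j\times\F^{L_j}\to G_{j+1}\).
    Put \(\Omega_1=G_1\) and \(\Omega_{j+1}=S_j\).
    For \(\omega=(t_1,s_1,\ldots,s_h)\in\Omega\), define successively
    \[ t_{j+1}=\iota_j\bigl(s_j,H^j_{s_j}t_j\bigr)\in G_{j+1}\qquad(1\leq j\leq h). \]
    We take \(\Gamma=G_{h+1}\), \(\lambda(\omega)=t_{h+1}\), and \(B=B_{h+1}\).
    For every \(j\leq h+1\), the value \(t_j\) depends only on the first \(j\) variables, and
    \begin{equation}\label{eq:fiber}
        \abs{G_j}\leq B_j\abs{\Omega_j},\qquad t_j\text{ is injective in the variable of }\Omega_j.
    \end{equation}
    For \(j=h+1\), this is the third assertion.

    We claim that \(\abs{G_j}\leq(\exp^{(h+1-j)}(x))^{A+1}\) when \(x\) is large.
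    This holds for \(j=1\).
    If it holds for some \(j\leq h\), put \(y=\exp^{(h-j)}(x)\geq x\).
    Then \(\dim G_j\leq2(A+1)y\), and hence \(\abs{G_{j+1}}\leq B_{j+1}(2(A+1)y)^A\leq y^{A+1}\) for large \(x\).
    This proves the claim and the first assertion.

    For the second assertion, put \(\lambda_j(\omega)=(t_j,s_j,\ldots,s_h)\), so that \(\lambda_1=\id\) and \(\lambda_{h+1}=\lambda\).
    Since \(\iota_j\) is injective, we have
    \[ (u_{\lambda_{j+1}}-u_{\lambda_j})(\omega,\omega')=w_j\bigl((t_j,s_j),(t_j',s_j')\bigr)\,\one\{s_i=s_i'\text{ for all }i>j\}, \]
    where \(w_j\) is the kernel on \(G_j\times S_j\) whose norm defines \(\Delta(H^j)\).
    For \(\xi\in L_{q_j}(G_j;L_{q_{j+1}}(S_j))\), put \(\widetilde\xi(\omega)=\xi(t_j,s_j)\).
    Fix the first \(j-1\) variables.
    By \eqref{eq:fiber}, the distribution of \(t_j\) is then at most \(B_j\) times the uniform measure on \(G_j\).
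    Thus the norm of \(\widetilde\xi\) in the remaining variables is at most \(B_j^{1/q_j}\norm\xi\).
    The outer measures are probability measures, so \(\|\widetilde\xi\|_Z\leq B_j^{1/q_j}\norm\xi\).
    In the same way, \(\norm{\widetilde\eta}_{Z^*}\leq B_j^{1/q_j'}\norm\eta\) for the conjugate exponents.
    By applying these bounds to a representation of \(w_j\) and using Lemma~\ref{lem:signs}, we obtain
    \[ \nu(u_{\lambda_{j+1}}-u_{\lambda_j})\leq B_j\Delta(H^j)\leq\varepsilon/h. \]
    Summation over \(1\leq j\leq h\) completes the proof.
    For \(h=0\), the sum is empty and \(\lambda=\id\).
\end{proof}

The proposition accounts for the \(r-1\) changes among \(p_1,\ldots,p_r\).
When \(p_r\neq2\), one more exponential comes from the innermost space.

\begin{theorem}\label{thm:trace}
    Let \(X\) be a mixed-norm space of height \(h\geq1\).
    There are \(c>0\) and \(\kappa\geq1\), depending only on the exponents, such that for every \(\varepsilon>0\) and \(n\geq n_0(\varepsilon)\) the following objects exist.
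    \begin{enumerate}
        \item A finite-dimensional space \(Z\), with \(\dim Z\geq\exp^{(h)}(n^c)\), and linear maps \(U:Z\to X\) and \(Q:X\to Z\) with \(QU=I_Z\), \(\norm U\leq1\), and \(\norm Q\leq\kappa\).
        \item An integer \(1\leq n'\leq n\) and norm-one elements \(f_i\in Z\), \(f_i^*\in Z^*\), \(1\leq i\leq n'\), with \(f_i^*(f_i)=1\), such that every linear \(T:Z\to Z\) satisfies
        \begin{equation}\label{eq:trace}
            \Bigl|\frac1{n'}\sum_{i=1}^{n'}f_i^*(Tf_i)-\frac{\tr T}{\dim Z}\Bigr|\leq\varepsilon\norm T.
        \end{equation}
    \end{enumerate}
    If \(p_r\in\{1,\infty\}\), we may replace \(n^c\) by \(c_\varepsilon n\) for some \(c_\varepsilon>0\).
\end{theorem}

\begin{proof}
    By choosing disjoint sets of finite positive measure in each variable and averaging over them, we see that every finite space \(L_{p_1}(\Omega_1;\cdots L_{p_r}(\Omega_r))\) is isometric to a \(1\)-complemented subspace of \(X\).
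    In both cases below, \(f_i=f_i^*\) is a function with values \(\pm1\).
    By \eqref{eq:duality}, the estimate \eqref{eq:trace} then follows from
    \begin{equation}\label{eq:covariance}
        \nu\Bigl(\frac1{n'}\sum_{i=1}^{n'}f_i\otimes f_i-u_\id\Bigr)\leq\varepsilon.
    \end{equation}

    Suppose first that \(1<p_r<\infty\).
    We apply Proposition~\ref{prop:labels} with \(x=n^{1/(A+1)}\), to the exponents \((p_1,\ldots,p_r)\) if \(p_r=2\), and to \((p_1,\ldots,p_r,2)\) otherwise.
    In the latter case, Khintchine's inequality for \(p_r\) and \(p_r'\) shows that \(L_2(\Omega_{r+1})\) is isomorphic to the complemented span of the coordinate functions in \(L_{p_r}(\{-1,1\}^{\Omega_{r+1}})\), with constants depending only on \(p_r\).
    We apply this embedding and projection in each fiber and merge the two variables with exponent \(p_r\).
    This gives \(U\) and \(Q\).
    Let the \(f_i\) be the functions \(\chi\circ\lambda\), where \(\chi\) runs over the \(n'=\abs\Gamma\leq n\) characters of \(\Gamma\).
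    By orthogonality of characters, the average of \(f_i\otimes f_i\) is \(u_\lambda\), and \eqref{eq:covariance} follows.

    Suppose next that \(p_r\in\{1,\infty\}\), so that \(h=r\).
    We apply Proposition~\ref{prop:labels} to \((p_1,\ldots,p_r)\), with error \(\varepsilon/2\) and
    \[ x=\exp(c_\varepsilon n),\qquad c_\varepsilon=\frac{\varepsilon^2}{16(A+1)B^2}. \]
    Then \(\dim Z\geq\exp^{(r)}(c_\varepsilon n)\) and \(\abs\Gamma^2\leq\exp(n\varepsilon^2/(8B^2))\).
    Choose independent random signs \(z_i(a)\), for \(1\leq i\leq n\) and \(a\in\Gamma\), and put
    \[ w(a,b)=\frac1n\sum_{i=1}^nz_i(a)z_i(b)-\one\{a=b\}. \]
    For \(a\neq b\), Hoeffding's inequality bounds the probability of \(\abs{w(a,b)}>\varepsilon/(2B)\) by \(2\exp(-n\varepsilon^2/(8B^2))\).
    There are fewer than \(\abs\Gamma^2/2\) unordered pairs, so we can fix the signs with \(\abs w\leq\varepsilon/(2B)\) everywhere.
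    Put \(f_i=z_i\circ\lambda\) and \(n'=n\).
    The average of \(f_i\otimes f_i\) differs from \(u_\lambda\) by the symmetric kernel
    \[ w(\lambda(\omega),\lambda(\omega'))=\sum_{a\in\Gamma}\one\{\lambda(\omega)=a\}\,w(a,\lambda(\omega')). \]
    One of the spaces \(Z,Z^*\) has innermost exponent one.
    In that space, \(\one\{\lambda=a\}\) has norm at most \(1/\abs{\Omega_r}\), by Proposition~\ref{prop:labels}(3).
    In the other space, \(w(a,\lambda(\cdot))\) has norm at most \(\varepsilon/(2B)\).
    Hence this kernel has nuclear norm at most \(\abs\Gamma\varepsilon/(2B\abs{\Omega_r})\leq\varepsilon/2\), which proves \eqref{eq:covariance}.
    Since \(c_\varepsilon n\geq n^{1/2}\) for large \(n\), we may take \(c=1/2\) in this case.
\end{proof}

\subsection{Rank growth and complemented subspaces}

\begin{theorem}\label{thm:main}
    Let \(X\) be a mixed-norm space of height \(h\geq1\).
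    There is \(c>0\), depending only on the exponents, such that for every \(\Lambda>1\) and all sufficiently large \(n\),
    \[ \exp^{(h)}(n^c)\leq k_X(\Lambda,n)\leq\exp^{(h)}(n^3). \]
    If \(p_r\in\{1,\infty\}\), then there is \(c_\Lambda>0\) such that, for all sufficiently large \(n\),
    \[ \exp^{(h)}(c_\Lambda n)\leq k_X(\Lambda,n)\leq\exp^{(h)}(c_0n\log n). \]
\end{theorem}

\begin{proof}
    The upper bounds follow from Theorem~\ref{thm:upper}.
    For the lower bounds, apply Theorem~\ref{thm:trace} with \(\varepsilon=1/(2\kappa\Lambda)\), and let \(E\) be the span of the vectors \(Uf_i\).
    Suppose that \(P|_E=I_E\), \(\norm P\leq\Lambda\), and \(\rank P\leq m\).
    Then \(T=QPU\) fixes every \(f_i\) and has norm at most \(\kappa\Lambda\).
    It has at most \(m\) nonzero complex eigenvalues, counted with multiplicity, so \(\abs{\tr T}\leq m\kappa\Lambda\).
    By \eqref{eq:trace}, we obtain
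    \[ 1\leq\frac12+\frac{m\kappa\Lambda}{\dim Z}. \]
    Thus \(m\geq\dim Z/(2\kappa\Lambda)\).
    By \eqref{eq:square}, the constant factor is absorbed by decreasing the constant at the top of the tower.
\end{proof}

\begin{corollary}\label{cor:complemented}
    Let \(X,Y\) be mixed-norm spaces.
    If \(X\) is isomorphic to a complemented subspace of \(Y\), then \(h(X)\leq h(Y)\).
    In particular, for \(p\neq q\), the spaces \(X_1=L_p(L_q)\) and \(X_{j+1}=L_p(L_q(X_j))\) are pairwise non-isomorphic.
\end{corollary}

\begin{proof}
    Choose bounded linear maps \(U:X\to Y\) and \(Q:Y\to X\) with \(QU=I_X\).
    Then \(k_X(2\norm U\norm Q,n)\leq k_Y(2,n)\).
    For large \(n\), the right side is at most \(\exp^{(h(Y))}(n^3)\), also when \(Y\) is a Hilbert space.
    If \(h(X)>h(Y)\), this contradicts Theorem~\ref{thm:main}.
    Finally, \(h(X_{j+1})=h(X_j)+2\).
\end{proof}

\begin{example}\label{ex:spaces}
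    Let \(1\leq p,q<\infty\), with \(q\neq p\neq2\).
    The space--time space \(L_q(0,1;L_p(\R^d))\) has height two.
    The Besov space \(B^s_{p,q}(\R^d)\) and the modulation space \(M^{p,q}(\R^d)\) are isomorphic to \(\ell_q(\ell_p)\), through wavelet and Wilson bases \cite{Meyer,Grochenig}.
    Hence, for every sufficiently large fixed \(\Lambda\) and all large \(n\), the rank functions of all three spaces lie between \(\exp\exp(n^c)\) and \(\exp\exp(n^3)\).
\end{example}

\section{Nonlinear coding and recovery rates on compact sets}\label{sec:rates}

The estimate \eqref{eq:trace} involves the rank only through the trace.
It therefore applies to averages of operators of small rank, and such averages arise when we differentiate a nonlinear recovery.

\begin{definition}\label{def:errors}
    Let \(K\subseteq X\) be compact.
    The Kolmogorov width \(d_n(K)\) is the infimum of \(\sup_{x\in K}\operatorname{dist}(x,E)\) over subspaces \(E\) of dimension at most \(n\).
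    Put
    \[ \operatorname{nl}_m^\Lambda(K)=\inf\sup_{x\in K}\norm{x-D(C(x))}, \]
    where the infimum runs over normed spaces \(F\) with \(\dim F\leq m\) and Lipschitz maps \(C:X\to F\), \(D:F\to X\) with \(\Lip(C)\Lip(D)\leq\Lambda\).
    The same infimum over linear maps is denoted by \(\slc_m^\Lambda(K)\).
\end{definition}

The linear quantity is the stable linear coder error of \cite{LiuShen}.
The nonlinear quantity is the modified stable manifold width of Cohen, DeVore, Petrova, and Wojtaszczyk \cite{CDPW}, with their parameter equal to \(\sqrt\Lambda\).
It is monotone in \(K\) and homogeneous under dilations.
The averaging of derivatives in the next proof is a standard linearization device; see \cite{GodefroyKalton}.

\begin{proposition}\label{prop:nonlinear}
    Take the objects of Theorem~\ref{thm:trace} with \(\varepsilon\leq1/(4\kappa\Lambda)\), and put
    \[ K_n=\Bigl\{\sum_{i=1}^{n'}x_iUf_i:\abs{x_i}\leq1/n\Bigr\}\subseteq B_X. \]
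    Then \(d_n(K_n)=0\), while \(\operatorname{nl}_m^\Lambda(K_n)\geq1/(2\kappa n)\) whenever \(m\leq\exp^{(h)}(n^c)/(4\kappa\Lambda)\).
\end{proposition}

\begin{proof}
    The first assertion holds because \(n'\leq n\).
    Let \(C,D\) be admissible maps with error \(\rho\) on \(K_n\), and let \(\sigma>0\).
    The maps \(C\circ U:Z\to F\) and \(Q\circ D:F\to Z\) act between finite-dimensional spaces.
    By convolution, we approximate them uniformly by smooth maps with no larger Lipschitz constants.
    We thus obtain a smooth map \(\Phi:Z\to Z\) with \(\norm{\Phi(z)-z}\leq\kappa\rho+\sigma\) whenever \(Uz\in K_n\).
    By the chain rule, every derivative \(\Phi'(z)\) has rank at most \(m\) and norm at most \(\kappa\Lambda\).

    Let \(T\) be the average of \(\Phi'(\sum_ix_if_i)\) over \(x\in[-1/n,1/n]^{n'}\).
    Then \(\norm T\leq\kappa\Lambda\) and \(\abs{\tr T}\leq m\kappa\Lambda\).
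    By integrating first in \(x_i\), we have \(\norm{Tf_i-f_i}\leq n(\kappa\rho+\sigma)\).
    Hence \eqref{eq:trace} gives
    \[ 1-n(\kappa\rho+\sigma)\leq\kappa\Lambda\Bigl(\varepsilon+\frac m{\dim Z}\Bigr)\leq\frac12. \]
    We let \(\sigma\downarrow0\).
\end{proof}

\begin{theorem}\label{thm:rates}
    Let \(X\) be a mixed-norm space of height \(h\geq1\), let \(s>0\), and let \(c\) be as in Theorem~\ref{thm:trace}.
    \begin{enumerate}
        \item If \(K\subseteq X\) is compact and \(d_n(K)=O(n^{-s})\), then for every \(\Lambda>1\),
        \[ \operatorname{nl}_m^\Lambda(K)\leq\slc_m^\Lambda(K)=O\bigl((\log^{(h)}m)^{-s/3}\bigr). \]
        \item There are \(a>0\) and a compact convex symmetric set \(K\subseteq X\), with \(d_n(K)=O(n^{-s})\), such that for every \(\Lambda\geq1\) and all large \(m\),
        \[ \operatorname{nl}_m^\Lambda(K)\geq a\,(\log^{(h)}m)^{-(s+1)/c}. \]
    \end{enumerate}
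\end{theorem}

\begin{proof}
    For the first assertion, put \(n=\lfloor(\log^{(h)}m)^{1/3}\rfloor\).
    By Theorem~\ref{thm:main}, we have \(k_X(\Lambda,n)\leq m\) for large \(m\).
    An operator \(P\) that fixes \(E\) satisfies \(\norm{x-Px}\leq(1+\norm P)\operatorname{dist}(x,E)\).
    Hence \(\slc_m^\Lambda(K)\leq(1+\Lambda)d_n(K)\).

    For the second assertion, choose \(j_0\) and numbers \(\varepsilon_j\to0\) such that \(2^j\geq n_0(\varepsilon_j)\) for \(j\geq j_0\).
    Let \(K_{2^j}\) be the set in Proposition~\ref{prop:nonlinear}, constructed with \(\varepsilon_j\), and put
    \[ K=\Bigl\{\sum_{j\geq j_0}2^{-js}y_j:y_j\in K_{2^j}\Bigr\}. \]
    This set is compact, convex, and symmetric.
    The terms with indices at most \(j\) span a space of dimension less than \(2^{j+1}\), and the remaining terms have total norm \(O(2^{-js})\).
    Thus \(d_n(K)=O(n^{-s})\).

    Fix \(\Lambda\), and let \(j\) be the least integer with \(2^{jc}\geq2\log^{(h)}m\).
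    For large \(m\), we have \(j\geq j_0\) and \(\varepsilon_j\leq1/(4\kappa\Lambda)\).
    By \eqref{eq:square}, we also have \(\exp^{(h)}(2^{jc})\geq m^2\geq4\kappa\Lambda m\).
    Since \(2^{-js}K_{2^j}\subseteq K\), Proposition~\ref{prop:nonlinear} gives
    \[ \operatorname{nl}_m^\Lambda(K)\geq\frac{2^{-j(s+1)}}{2\kappa}. \]
    The minimality of \(j\) gives \(2^j\leq2(2\log^{(h)}m)^{1/c}\), and the estimate follows.
\end{proof}

\begin{remark}\label{rem:gauge}
    By \cite[Theorem~4.9]{LiuShen}, a rank bound \(f(n)\) for nonlinear recovery with a common vanishing gauge, in the sense of that paper, also bounds \(k_X(\Lambda,n)\) for some \(\Lambda\).
    Hence every such bound in a mixed-norm space of height \(h\geq1\) eventually exceeds \(\exp^{(h)}(n^c)\).
    In particular, the polynomial rank hypothesis of \cite[Corollary~6.5]{LiuShen} holds for the identity of a mixed-norm space only when the space is a Hilbert space.
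\end{remark}

\begin{remark}\label{rem:top}
    Theorem~\ref{thm:main} determines the height of the tower exactly.
    For \(p_r\in\{1,\infty\}\), it determines the top up to a factor of order \(\log n\).
    For \(1<p_r<\infty\), it does not determine the best power of \(n\) at the top, and the powers of the logarithm in Theorem~\ref{thm:rates} are not claimed to be sharp.
\end{remark}

\end{document}
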